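# Secrecy over Gaussian Channels with Finite Memory Can Require Blocklength Quadratic in the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shlezinger, Zahavi, Murin and Dabora obtained the secrecy capacity of Gaussian multiple-input multiple-output (MIMO) wiretap channels with memory $m$ as a limit over long blocks. We determine how long the blocks must be, in the worst case over the channel and the transmit power. Fix $C>0$ and let $m\to\infty$. We construct scalar white-noise channels with secrecy capacity at least $C$ nats on which the eavesdropper can simulate the intended receiver at every blocklength up to $(1-o(1))m^2/(2C)$. This threshold is sharp: every white-noise channel with one transmit antenna and secrecy capacity at least $C$ supports a positive rate, with vanishing error and leakage, at blocklength $(1+\varepsilon)m^2/(2C)$. For white noise, $n_t$ transmit antennas and at least $n_t$ antennas at each receiver, the threshold lies asymptotically between $1$ and $\pi^2/4$ times $(n_tm)^2/(2C)$. For colored noises with nonsingular spectra its order remains $m^2$. Finally, for scalar white-noise channels whose peak signal-to-noise ratio at the intended receiver is at most $S$, where $S\ge m$, the threshold has order $m\min\{m,\log S\}$.

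## I. Introduction

A confidential message is useful only if it arrives in time. The secrecy capacity of a wiretap channel (WTC), introduced by Wyner [2] and characterized by Csiszár and Körner [3], places no limit on the length of the codewords. For memoryless Gaussian MIMO WTCs it was found in [4]–[6]. Shlezinger, Zahavi, Murin and Dabora [1] extended this result to intersymbol interference and noise correlation of finite duration $m$. Following the approach of Hirt and Massey [7], they cut the transmission into blocks, and they showed that the leakage through the $m$ boundary samples of each block is asymptotically negligible. Their bound on this leakage depends on the channel and on the power. It therefore does not say how long a block must be relative to the memory.

Block transmission over frequency-selective WTCs was studied by Kobayashi, Debbah and Shamai [8], who used Vandermonde precoding. Renna, Laurenti and Poor [9] analyzed the secrecy rate of a scalar block at high signal-to-noise ratio (SNR) and found its limit for long blocks. Rottenberg et al. [10] compared multicarrier modulations on finite bursts, and Nouri et al. [11] treated finite input alphabets. Finite-blocklength bounds for general WTCs, with second-order expansions for memoryless ones, were given by Yang, Schaefer and Poor [12]. To the best of our knowledge, the worst-case blocklength needed for secrecy has not been determined as a function of the memory, even in order of magnitude.

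Without an eavesdropper and with white noise, a block of length $l$ retains at least a fraction $1-m/l$ of the capacity, whatever the taps and the power. One might expect a similar bound to hold under a secrecy constraint.

**Main Contributions:** We show that no such bound holds, and we find the correct scale. There are channels of memory $m$ and secrecy capacity at least $C$ on which the eavesdropper decodes every code of length up to $(1-o(1))m^2/(2C)$ as well as the intended receiver does. We then prove a coding theorem, under the per-symbol power constraint of [1], whose blocklength does not depend on the taps or on the power. It matches the construction, including the constant, for white noise and one transmit antenna. It matches the order $m^2$ for all fixed antenna numbers and nonsingular noise spectra.

The main tool is an inequality for the nonconvex MIMO secrecy objective: deleting one input dimension changes its optimal value by an explicit amount, up to an absolute constant. We also show, for scalar white-noise channels, that a quadratic delay requires an SNR exponential in $m$.

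Section II formulates the problem. Section III states the results and derives them from four propositions. Section IV discusses the role of the SNR and gives a numerical example, and Section V concludes. The propositions are proved in the appendices.

## II. Notations and Problem Formulation

### A. Notations

Logarithms are natural, $j=\sqrt{-1}$, and $(\cdot)^*$ is the conjugate transpose. We identify a finite sequence $x[i]$ with $x(z)=\sum_i x[i]z^i$. The mean of a function over the unit circle is $\langle f\rangle$, and $\|f\|_2^2=\langle|f|^2\rangle$. For a Hermitian matrix function $s$ on the circle, the block Toeplitz matrix $\mathsf T_n(s)$ is defined by
$$x^*\mathsf T_n(s)x=\langle x(z)^*s(z)x(z)\rangle,\qquad \deg x<n.$$

### B. Channel Model

We use the real $n_t\times n_r\times n_e$ model of [1], with memory $m\ge1$:
$$\mathbf Y[i]=\sum_{t=0}^m\mathsf H[t]\mathbf X[i-t]+\mathbf W[i],\qquad \mathbf Z[i]=\sum_{t=0}^m\mathsf G[t]\mathbf X[i-t]+\mathbf U[i],\qquad 0\le i<l.$$
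The intended receiver observes $\mathbf Y^{l-1}=(\mathbf Y[0],\dots,\mathbf Y[l-1])$ and the eavesdropper observes $\mathbf Z^{l-1}$. The input satisfies $\mathbb E\|\mathbf X[i]\|^2\le P$ for every $i$. We regard $P<\infty$ as part of the channel.

The noises are independent, zero-mean, stationary Gaussian processes whose autocorrelations vanish beyond lag $m$. Throughout, their spectra $\mathsf C_W(z)$ and $\mathsf C_U(z)$ are positive definite on the unit circle. In a *white-noise* channel both spectra are constant, and we normalize them to the identity. For scalar channels we write $h,g$ in place of $\mathsf H,\mathsf G$.

Put $\alpha=\mathsf H^*\mathsf C_W^{-1}\mathsf H$ and $\beta=\mathsf G^*\mathsf C_U^{-1}\mathsf G$. By [1, Thm. 1], the secrecy capacity is
$$C_s=\sup_{\mathsf S}\ \frac12\left\langle\log\frac{\det(\mathsf I+\alpha\mathsf S)}{\det(\mathsf I+\beta\mathsf S)}\right\rangle,\tag{1}$$
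where $\mathsf S(z)\succeq0$, $\mathsf S(\bar z)=\overline{\mathsf S(z)}$ and $\langle\operatorname{Tr}\mathsf S\rangle\le P$.

### C. Definitions

The initial state $\mathbf S_0$ consists of the inputs and noises at times $-m,\dots,-1$. A code of length $l$ has a uniform message $M$, a stochastic encoder and a decoder. As in [1], neither the encoder nor the decoder knows $\mathbf S_0$, while the eavesdropper does. The *error* and the *leakage* of the code are
$$\sup_{\mathbf s_0}\Pr(\hat M\ne M\mid\mathbf S_0=\mathbf s_0),\qquad \sup_{\mathbf s_0}I(M;\mathbf Z^{l-1}\mid\mathbf S_0=\mathbf s_0).$$
Unlike in [1], the leakage is not divided by $l$.

**Definition 1.** The *secrecy delay* of a channel is the least length of a code with at least two messages whose error and leakage are at most $1/10$.

**Definition 2.** A channel is *$l$-simulable* if, for each initial state, there is a random map that turns $\mathbf Z^{l-1}$ into a vector distributed as $\mathbf Y^{l-1}$, whatever the input.

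On an $l$-simulable channel the eavesdropper can run the decoder of any code of length $l$, with the same error probability as the intended receiver. If this probability is at most $1/10$ and there are at least two messages, Fano's inequality gives leakage greater than $1/4$. Hence a channel that is $l'$-simulable for all $l'\le l$ has secrecy delay greater than $l$.

## III. The Blocklength Needed for Secrecy

Our first result is the lower bound.

**Theorem 1.** *Fix $C>0$, $0<\tau<1$ and $n_t\ge1$. For every sufficiently large $m$ there is an $n_t\times n_t\times n_t$ white-noise channel of memory $m$, with $C_s\ge C$, that is $l$-simulable for all*
$$l\le\tau\,\frac{(n_tm)^2}{2C}.$$

To state the coding theorem, define
$$\bar m=\begin{cases}m,&\text{white noise},\\(2n_r+n_e)m,&\text{otherwise},\end{cases}\qquad d=n_t\bar m,\qquad \kappa=\begin{cases}1,&n_t=1,\\ \pi^2/4,&n_t>1.\end{cases}$$

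**Theorem 2.** *Fix $C>0$ and the antenna numbers, and put $l_*=\kappa d^2/(2C)$. There is a sequence $\varepsilon_m\to0$, depending only on these fixed quantities, with the following property. Every channel of memory $m$ with $C_s\ge C$ has, for every integer $l=\tau l_*$ with $\tau\ge1$, a code of length $l$ with error and leakage at most $\varepsilon_m$ and rate at least*
$$C\left(1-\frac{1+\log\tau}{\tau}\right)-\varepsilon_m.\tag{2}$$

The main term of (2) is positive for every $\tau>1$. Since unused antennas can be added to the channels of Theorem 1, we obtain the following.

**Corollary 1.** *Fix $C>0$ and the antenna numbers. As $m\to\infty$, the largest secrecy delay among channels of memory $m$ with $C_s\ge C$ is:*

1. *$(1+o(1))\,m^2/(2C)$, for white noise and $n_t=1$;*
2. *between $1-o(1)$ and $\pi^2/4+o(1)$ times $(n_tm)^2/(2C)$, for white noise and $n_r,n_e\ge n_t$;*
3. *$\Theta(m^2)$, for the full class of Section II-B.*

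**Proof Outline:**

- Subsection III-A constructs channels for which $h/g$ has small Taylor coefficients up to order $l$ but is very large on a band of frequencies. This proves Theorem 1.
- Subsection III-B reduces coding to an optimization over banded Toeplitz matrices.
- Subsection III-C shows that each additional symbol contributes $C_s$, less a prediction loss of about $\kappa d^2/(2k)$ at length $k$, up to a small total error.
- Subsection III-D sums these contributions from $k=l_*$ onward. This proves Theorem 2.

### A. Simulable Channels with Large Secrecy Capacity

Let $\mathrm{Ch}_{m-1}$ be the Chebyshev polynomial of the first kind of degree $m-1$. Given $l\ge1$, set
$$f_t=\frac1l\,\mathrm{Ch}_{m-1}\!\left(1-\frac{2t}{l}\right),\qquad g(z)=(1-z)^m,\qquad h(z)=g(z)\sum_{t\ge0}f_tz^t.\tag{3}$$
Because $f_t$ is a polynomial in $t$ of degree $m-1$, the function $h$ is a real polynomial of degree less than $m$.

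**Proposition 1.** *The scalar white-noise channel (3) is $l'$-simulable for all $l'\le l$. For every integer $i\ge1$ and every $\sigma>0$,*
$$\lim_{P\to\infty}C_s\ \ge\ \tanh\frac\sigma2\cdot\left[2(m-1)\operatorname{arsinh}\sqrt{i/l}-\sigma i-\log(2l)\right].\tag{4}$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 1:* First let $n_t=1$. Take $l=\lfloor\tau m^2/(2C)\rfloor$, $i=m$ and $\sigma=\sqrt{m/l}=\Theta(m^{-1/2})$. The bracket in (4) is $(1-o(1))m\sigma$. The right side of (4) is therefore $(1-o(1))m^2/(2l)$, which tends to $C/\tau>C$. So for large $m$ some finite $P$ gives $C_s\ge C$.

For general $n_t$, take the scalar example with memory $n_tm$ and secrecy capacity at least $C/n_t$. Group $n_t$ consecutive symbols into one vector, as in the powerline application of [1], and multiply the power by $n_t$. The resulting channel has memory $m$. Scalar codes of length $n_tl$ are codes of length $l$ for it, so its secrecy capacity is at least $C$. It is $l$-simulable whenever $n_tl\le\tau(n_tm)^2/(2C/n_t)$. ∎

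**Comment 1.** The proof in [1, App. A] passes through the quantity
$$\frac1l\sup\big\{I(V;\mathbf Y^{l-1}\mid\mathbf s_0)-I(V;\mathbf Z^{l-1}\mid\mathbf s_0)\big\},$$
where $V$ is the input of a prefix channel. On an $l$-simulable channel this quantity is zero. Thus no bound on its convergence to $C_s$ that depends only on $m/l$ and $C_s$ is possible.

### B. Reduction to Banded Toeplitz Matrices

We clear the denominators of $\alpha$ and $\beta$ with a scalar precoder $p$. For white noise let $p=1$. Otherwise write $\det\mathsf C_U=|u|^2$, where $u$ is a real polynomial of degree at most $n_em$ (Fejér–Riesz), and let
$$p(z)=z^{n_rm}\,u(z)\det\mathsf C_W(z).$$
Then $p$ is a real polynomial of degree at most $\bar m$ with no zeros on the circle. By Cramer's rule,
$$a=|p|^2\alpha,\qquad b=|p|^2\beta,\qquad c=|p|^2\mathsf I$$
are matrix trigonometric polynomials of degree at most $\bar m$. For $n\ge1$ put $N=n+\bar m$ and
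$$\Gamma_n=\max_{\mathsf Q}\ \frac12\log\frac{\det(\mathsf I+\mathsf T_n(a)\mathsf Q)}{\det(\mathsf I+\mathsf T_n(b)\mathsf Q)}.\tag{5}$$
The maximum is over covariances of zero-mean $x\in\mathbb R^{n_tn}$ such that $\mathbb E\|(px)[i]\|^2\le P$ for $0\le i<N$.

**Proposition 2.** *Let $l=N+m$ exceed a constant depending only on $n_t$. There is a code of length $l$ with at least $\exp(\Gamma_n-3l^{3/4})$ messages whose error and leakage are at most $4\sqrt l\exp(n_t-l^{1/4})$.*

*Proof:* See Appendix B. ∎

### C. The Secrecy Rate of a Finite Block

For a positive definite $n_t\times n_t$ trigonometric polynomial $s$, define
$$\delta_k(s)=\log\frac{\det\mathsf T_{k+1}(s)}{\det\mathsf T_k(s)}-\langle\log\det s\rangle.$$
This is the loss from predicting a stationary process from $k$ samples instead of from its entire past. By the Szegő–Wiener–Masani theorem [13], $\delta_k(s)$ decreases to zero. Let $\delta_k$ be the supremum of $\delta_k(s)$ over all such $s$ of degree at most $\bar m$.

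**Proposition 3.** *For every channel and all $1\le n_0<n$,*
$$\Gamma_n\ \ge\ \sum_{k=n_0}^{n-1}\left(C_s-\frac{\delta_k}2\right)-6d-d\log(N+1).$$

*Proof:* See Appendix C. We compare the Lagrangian of (5) with a ratio of two Toeplitz determinants. Their difference is an affine function of $n$ up to an error $3d$, and the increments of the determinants are controlled by $\delta_k$. ∎

**Proposition 4.** *If $q=\lfloor k/d\rfloor\ge2$, then*
$$\delta_k\le-2dq\log\cos\frac{\pi}{2q}.\tag{6}$$
*If $n_t=1$ and $k\ge2$, then*
$$\delta_k\le\frac{d^2}{k}+\frac{d\,(11+6\log(k+d))}{k+d}.\tag{7}$$

*Proof:* See Appendix D. ∎

### D. Proof of Theorem 2

Implied constants depend only on $C$ and the antenna numbers. Put $n=l-m-\bar m$ and $n_0=\lceil l_*\rceil$. If $n\le n_0$, then $\tau=1+O(1/m)$ and a code with one message suffices.

Otherwise, since $l_*=\Theta(m^2)$, Proposition 4 gives
$$\delta_k\le\frac{\kappa d^2+O(m\log l)}k,\qquad n_0\le k<n.$$
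We have $\kappa d^2/2=Cl_*$ and $\sum_{k=n_0}^{n-1}1/k\le\log\tau+1/l_*$. Proposition 3 therefore yields
$$\Gamma_n\ge Cl_*(\tau-1-\log\tau)-O\big(m(1+\log\tau)\log l\big).$$
After division by $l=\tau l_*$, the last term is $O((\log m)/m)$, uniformly in $\tau\ge1$. Proposition 2 completes the proof, with $\varepsilon_m=O(m^{-1/2})$. ∎

## IV. Discussion and Numerical Examples

### A. Comparison with Non-Secure Communications

Consider a white-noise channel with $\mathsf G=0$ and capacity $C_0$. Send $l$ samples of the optimal stationary Gaussian input and discard the first $m$ outputs. The entropy of the remaining outputs is at least $l-m$ times the entropy rate, so the mutual information is at least $(l-m)C_0$. The random code of Appendix B then attains rate $(1-m/l)C_0-O(l^{-1/4})$. The quadratic delay is therefore caused by the secrecy requirement.

### B. The Role of the SNR

Theorem 1 lets the power grow with $m$. The next result shows how the delay depends on it.

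**Proposition 5.** *Fix $C>0$. For all sufficiently large $m$ and all $S\ge m$, the largest secrecy delay among scalar white-noise channels of memory $m$ with $C_s\ge C$ and $P\max_{|z|=1}|h(z)|^2\le S$ is*
$$\Theta\big(m\min\{m,\log S\}\big),$$
*with constants depending only on $C$. The lower bound holds already for $h=1$.*

*Proof:* See Appendix E. ∎

Thus an SNR polynomial in $m$ can already force a superlinear delay, even when the channel to the intended receiver has no memory.

### C. A Numerical Example

Take $m=100$ and $l=5000$ in (3). With $i=2500$ and $\sigma=0.024$, the bracket in (4) exceeds $61.1$, so the bound exceeds $0.73$ nats. At sufficiently high power this channel has secrecy capacity above one bit per channel use. Yet no code of length at most $5000$ conveys a single secret bit in the sense of Definition 1.

## V. Conclusions

The secrecy capacity of [1] can be entirely unavailable to codes whose length is a large multiple of the memory. For white noise and one transmit antenna, the worst-case threshold is asymptotic to $m^2/(2C)$, and its order is $m^2$ throughout the model of Section II-B. We have not determined the exact constant for several transmit antennas or for colored noise. We also do not claim that the rate (2) is optimal above the threshold.

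## Appendix A: Proof of Proposition 1

**Lemma A.1.** *Suppose $g(0)\ne0$ and the first $l$ Taylor coefficients of $h/g$ have absolute sum at most one. Then the scalar white-noise channel is $l'$-simulable for all $l'\le l$.*

*Proof:* Let $\mathsf H,\mathsf G,\mathsf F$ be the $l'\times l'$ lower triangular Toeplitz matrices of $h,g,h/g$. Then $\mathsf H=\mathsf F\mathsf G$ and $\|\mathsf F\|\le1$. The eavesdropper subtracts the contribution of the initial state and applies $\mathsf F$, obtaining $\mathsf H\mathbf X+\mathsf F\mathbf U$. It adds independent Gaussian noise of covariance $\mathsf I-\mathsf F\mathsf F^T$, and then the contribution of the initial state to $\mathbf Y$. ∎

In (3) we have $|f_t|\le1/l$ for $0\le t<l$, so the lemma applies.

The capacity bound uses the growth of a Chebyshev polynomial just outside its interval. A similar device underlies the bounds of Borwein, Erdélyi and Kós [14] on the order of a zero at $1$ of a polynomial with bounded coefficients.

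Let $f=h/g$. Choosing $\mathsf S=P\,\mathbf 1_{\{|f|>1\}}$ in (1) and using monotone convergence gives $\lim_{P\to\infty}C_s\ge\langle\log^+|f|\rangle$.

The function $\zeta\mapsto f(1/\zeta)$ is a polynomial divided by $(\zeta-1)^m$. In the unit disk, the log-modulus of a polynomial is at most its Poisson integral, and $\log|\zeta-1|$ equals its Poisson integral. The Poisson kernel at $e^{-\sigma}$ is at most $\coth(\sigma/2)$. Hence
$$\log|f(e^\sigma)|\le\coth(\sigma/2)\,\langle\log^+|f|\rangle.\tag{A.1}$$

For $|z|>1$ we have $f(z)=-\sum_{i\ge1}f_{-i}z^{-i}$. This holds for the sequence $f_t\equiv1$, and it follows for all polynomial sequences by applying powers of $z\,d/dz$. Moreover,
$$f_{-i}=\frac1l\cosh\!\big(2(m-1)\operatorname{arsinh}\sqrt{i/l}\,\big)>0.$$
Thus $|f(e^\sigma)|\ge f_{-i}e^{-\sigma i}$. Substituting this in (A.1) and using $\cosh y\ge e^y/2$ proves (4). ∎

## Appendix B: Proof of Proposition 2

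### Step 1: The Two Block Channels

Transmit $\mathbf X(z)=z^mp(z)x(z)$ with $\deg x<n$. This input is supported on $[m,l)$. The intended receiver uses only its outputs on $[m,l)$, whose law does not depend on the initial state.

Let $y=\mathsf C_W^{-1}\mathsf H\mathbf X$. For white noise $y=z^m\mathsf Hx$. Otherwise $y=z^{m+n_rm}u\operatorname{adj}(\mathsf C_W)\mathsf Hx$. In both cases $y$ is supported on $[m,l)$. So if $\Sigma$ is the noise covariance on this interval and $v$ is the restriction of $\mathsf H\mathbf X$ to it, then $\Sigma y=v$ and
$$v^T\Sigma^{-1}v=y^Tv=x^T\mathsf T_n(a)x.$$

Changing $\mathbf s_0$ only translates $\mathbf Z^{l-1}$, so the leakage does not depend on $\mathbf s_0$. It equals the mutual information between $M$ and the samples of $\mathsf G\mathbf X+\mathbf U$ on $[-m,l)$, with $\mathbf X$ taken as zero at negative times. By the Cauchy–Schwarz inequality, the corresponding quadratic form for this observation satisfies
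$$\sup_y\frac{|\langle y^*\mathsf G\mathbf X\rangle|^2}{\langle y^*\mathsf C_Uy\rangle}\le x^T\mathsf T_n(b)x,$$
where $y$ ranges over nonzero sequences supported on $[-m,l)$.

Let $\mathsf Q$ attain (5), and draw $x\sim\mathcal N(0,(1-1/l)\mathsf Q)$. Denote the mutual informations of the two observations by $I_r,I_e$, and the information densities by $\imath_r,\imath_e$. The factor $1-1/l$ lowers $I_r$ by at most $n_t$ and does not raise $I_e$. Hence $I_r-I_e\ge\Gamma_n-n_t$.

### Step 2: Random Coding

In canonical coordinates, each centered information density equals $\sum_i\rho_i(\xi_i^2-\eta_i^2)/2$. The sum has at most $n_tl$ terms, $|\rho_i|\le1$, and the $\xi_i,\eta_i$ are independent standard normal variables. For $t=l^{-1/2}\le1/2$ this gives
$$\mathbb E\,e^{\pm t(\imath-I)}=\prod_i(1-t^2\rho_i^2)^{-1/2}\le e^{n_t}.\tag{B.1}$$

Put $\theta=l^{3/4}$. If $\Gamma_n\le3\theta$, one message suffices. Otherwise let
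$$K_2=\lceil e^{I_e+\theta}\rceil,\qquad K_1=\lfloor e^{I_r-\theta}/K_2\rfloor.$$
For large $l$ we have $K_1\ge e^{\Gamma_n-3\theta}$. Draw $K_2$ independent codewords for each of $K_1$ messages, and let the encoder choose uniformly among the codewords of its message.

Under maximum-likelihood decoding, the expected error is at most $\mathbb E\min\{1,K_1K_2e^{-\imath_r}\}$, by the random-coding union bound [15] and Markov's inequality. The leakage is at most the average divergence of the output given $M$ from the Gaussian output law. Jensen's inequality over the codewords not sent bounds its expectation by $\mathbb E\log(1+e^{\imath_e}/K_2)$, as in [16].

Use $\min\{1,y\}\le y^t$, $\log(1+y)\le y^t/t$ and (B.1). Both expectations are then at most $\sqrt l\exp(n_t-l^{1/4})$. The error and the leakage each exceed four times this value with probability at most $1/4$.

At each time, the power averaged over the codebook has mean at most $(1-1/l)P$ and variance at most $2P^2/K_2$. By Chebyshev's inequality, some per-symbol constraint fails with probability at most $2l^3e^{-\theta}<1/2$. A codebook meeting all the requirements therefore exists. ∎

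## Appendix C: Proof of Proposition 3

For real matrices $\mathsf A,\mathsf B\succeq0$ and $\mathsf M\succ0$, put $\mathsf D=\mathsf B+\mathsf M$ and define
$$F=\max_{\mathsf Q\succeq0}\left\{\log\frac{\det(\mathsf I+\mathsf A\mathsf Q)}{\det(\mathsf I+\mathsf B\mathsf Q)}-\operatorname{Tr}\mathsf M\mathsf Q\right\},\qquad \Psi=\log\frac{\det(\mathsf A+\mathsf D)}{\det\mathsf D},\qquad E=F-\Psi.$$
A subscript $V$ means that all three quadratic forms are restricted to the subspace $V$. For $F$, this amounts to requiring that the range of $\mathsf Q$ lie in $V$.

We use the following theorem of Liu and Shamai [6]. Consider the memoryless WTC with matrices $\mathsf A^{1/2},\mathsf B^{1/2}$ and unit white noises, with time-averaged input covariance at most $\mathsf K$. Its secrecy capacity is
$$\mathcal C(\mathsf K)=\max_{0\preceq\mathsf Q\preceq\mathsf K}\frac12\log\frac{\det(\mathsf I+\mathsf A\mathsf Q)}{\det(\mathsf I+\mathsf B\mathsf Q)}.$$
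Note that $F=\max_{\mathsf K}\{2\mathcal C(\mathsf K)-\operatorname{Tr}\mathsf M\mathsf K\}$. The theorem has two consequences.

- By time sharing, $\mathcal C$ is concave.
- The value of $F$ for a direct sum of $r$ copies is $rF$. The lower bound is immediate. For the upper bound, a code for $r$ parallel copies is also a code for one copy. So their capacity under a constraint $\mathsf K$ is at most $r\,\mathcal C(\bar{\mathsf K})$, where $\bar{\mathsf K}$ is the average of the diagonal blocks of $\mathsf K$.

### Step 1: Deleting Input Dimensions

**Lemma C.1.** *For every subspace $V$, $|E-E_V|\le3\operatorname{codim}V$.*

*Proof:* It suffices to treat $V=u^\perp$ with $\|u\|=1$. For any positive definite $\mathsf R$,
$$\det\mathsf R_V=\det\mathsf R\cdot u^T\mathsf R^{-1}u.\tag{C.1}$$
Hence
$$\Delta:=\Psi-\Psi_V=\log\frac{u^T\mathsf D^{-1}u}{u^T(\mathsf A+\mathsf D)^{-1}u}.\tag{C.2}$$
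We must show that $|F-F_V-\Delta|\le3$.

Write $\mathsf Q=\mathsf L\mathsf L^T$, so that the objective is
$$\phi(\mathsf L)=\log\det(\mathsf I+\mathsf L^T\mathsf A\mathsf L)-\log\det(\mathsf I+\mathsf L^T\mathsf B\mathsf L)-\operatorname{Tr}\mathsf L^T\mathsf M\mathsf L.$$
Let $\mathsf L$ be optimal for either $F$ or $F_V$. For a unit vector $y$, replace $\mathsf Q$ by $\mathsf L(\mathsf I-tyy^T)\mathsf L^T$. The derivative of the objective at $t=0$ is at least $-1+y^T\mathsf L^T\mathsf M\mathsf Ly$. Optimality therefore gives $\mathsf L^T\mathsf M\mathsf L\preceq\mathsf I$.

*Adding a column.* Let $\mathsf L'=[\mathsf L,w]$, where $w^T\mathsf Dw\le1$. The first determinant is multiplied by the Schur complement
$$s=\min\{\|\xi\|^2+(\mathsf L'\xi)^T\mathsf A(\mathsf L'\xi):\ \xi_{\rm last}=1\}\ge1.$$
The second is multiplied by at most $1+w^T\mathsf Bw$, and the trace increases by $w^T\mathsf Mw$. So
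$$\phi(\mathsf L')\ge\phi(\mathsf L)+\log s-1.\tag{C.3}$$
Also $\mathsf L'^T\mathsf M\mathsf L'\preceq2\mathsf I$, which implies $\mathsf I+\mathsf L'^T\mathsf B\mathsf L'\succeq\frac12\mathsf L'^T\mathsf D\mathsf L'$.

*Removing a direction.* Take $v$ with $y=\mathsf L'^Tv\ne0$, and let $\mathsf L''=\mathsf L'(\mathsf I-yy^T/\|y\|^2)$. The range of $\mathsf L''$ lies in $v^\perp$, and the trace term does not increase. By (C.1),
$$\phi(\mathsf L'')\ge\phi(\mathsf L')+\log\frac{y^T(\mathsf I+\mathsf L'^T\mathsf A\mathsf L')^{-1}y}{y^T(\mathsf I+\mathsf L'^T\mathsf B\mathsf L')^{-1}y}.$$
Apply $y^T\mathsf R^{-1}y=\max_\xi(y^T\xi)^2/\xi^T\mathsf R\xi$ to both terms. The denominator is at most $2v^T\mathsf D^{-1}v$. So for any $\xi\ne0$, with $x=\mathsf L'\xi$,
$$\phi(\mathsf L'')\ge\phi(\mathsf L')+\log\frac{(v^Tx)^2}{2\,(\|\xi\|^2+x^T\mathsf Ax)\,v^T\mathsf D^{-1}v}.\tag{C.4}$$

*Upper bound on $F-F_V$.* Let $\mathsf L$ be optimal for $F$, and choose
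$$w=\frac{(\mathsf A+\mathsf D)^{-1}u}{\sqrt{u^T(\mathsf A+\mathsf D)^{-1}u}},$$
so that $w^T(\mathsf A+\mathsf D)w=1$. Use (C.3) and (C.4) with $v=u$ and $\xi$ the last coordinate vector. This gives $F_V\ge F-\Delta-1-\log4$.

*Lower bound on $F-F_V$.* Let $\mathsf L$ be optimal for $F_V$, and choose $w=\mathsf D^{-1}u/\sqrt{u^T\mathsf D^{-1}u}$. Let $\xi$ attain $s$, and put $x=\mathsf L'\xi$. Since $u^Tx=u^Tw$, the Cauchy–Schwarz inequality gives
$$s+x^T\mathsf Dx\ \ge\ x^T(\mathsf A+\mathsf D)x\ \ge\ e^\Delta.$$
By (C.3), $F\ge F_V-1+\log s$. Combining (C.3) with (C.4) for $v=\mathsf Dx$ gives $F\ge F_V-1+\log(x^T\mathsf Dx/2)$. One of $s$ and $x^T\mathsf Dx/2$ is at least $e^\Delta/3$. Hence $F\ge F_V+\Delta-1-\log3$. ∎

### Step 2: A Constant Price for Power

Fix $\mu>0$. Let $F_k=F_k(\mu)$, $\Psi_k$ and $E_k$ belong to the triple $(\mathsf T_k(a),\mathsf T_k(b),\mu\mathsf T_k(c))$.

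Split a block of length $r(k+\bar m)$ into $r$ frames, and set the last $\bar m$ symbols of each frame to zero. This subspace has codimension $rd$. Since $a,b,c$ have degree at most $\bar m$, the restricted forms are direct sums of $r$ copies of the forms of length $k$. Lemma C.1 and additivity give
$$|E_{r(k+\bar m)}-rE_k|\le3rd.\tag{C.5}$$

Let $\psi=\langle\log\det(a+b+\mu c)-\log\det(b+\mu c)\rangle$. Then
$$\Psi_{k+1}-\Psi_k=\psi+\delta_k(a+b+\mu c)-\delta_k(b+\mu c)\ge\psi-\delta_k,\tag{C.6}$$
and $\Psi_t/t\to\psi$. We also have
$$\liminf_{t\to\infty}F_t/t\ge2C_s-\mu P.\tag{C.7}$$

To prove (C.7), take $\mathsf S$ feasible in (1), let $\mathsf S'$ be a Fejér mean of $\mathsf S/|p|^2$, and choose $\mathsf Q=\mathsf T_t(\mathsf S')$. The Toeplitz matrices involved have bounded norms and differ from positive semidefinite block circulant matrices in bounded rank. So the objective divided by $t$ tends to
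$$\big\langle\log\det(\mathsf I+a\mathsf S')-\log\det(\mathsf I+b\mathsf S')-\mu\operatorname{Tr}c\,\mathsf S'\big\rangle.$$
This expression is continuous in $\mathsf S'\succeq0$ for the $L^1$ norm. Letting the Fejér means converge and optimizing over $\mathsf S$ gives (C.7).

Now let $t$ be a multiple of $(n+\bar m)(n_0+\bar m)$. By (C.5) at $k=n$ and $k=n_0$,
$$E_n-E_{n_0}\ge(n-n_0)E_t/t-6d.$$
Let $t\to\infty$, add (C.6) over $n_0\le k<n$, and use $F_{n_0}\ge0$. The terms in $\psi$ cancel, leaving
$$F_n(\mu)\ge(n-n_0)(2C_s-\mu P)-\sum_{k=n_0}^{n-1}\delta_k-6d.\tag{C.8}$$

### Step 3: The Per-Symbol Constraint

For a positive vector $\boldsymbol\mu=(\mu_0,\dots,\mu_{N-1})$, define $F_n(\boldsymbol\mu)$ and $\Psi_n(\boldsymbol\mu)$ using the cost $\sum_i\mu_i\|(px)[i]\|^2$. Let $\bar\mu$ be the mean of the $\mu_i$. We claim that if $\mu_i\ge\bar\mu/(N+1)$ for all $i$, then
$$F_n(\boldsymbol\mu)\ge F_n(\bar\mu)-6d-2d\log(N+1).\tag{C.9}$$

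Extend the three forms to sequences of length $N$. For $a$ and $b$, replace $\langle\cdot\rangle$ by the average over the $N$th roots of unity. For the cost, use circular convolution with $p$, which is invertible. Mark the extended quantities by $\circ$. The original forms are the restrictions to $\deg x<n$, a subspace of codimension $d$.

The function $F^\circ$ is convex in $\boldsymbol\mu$ and invariant under cyclic shifts. Hence $F^\circ(\boldsymbol\mu)\ge F^\circ(\bar\mu)$. Let the columns of $\mathsf J$ be the $d$ deleted coordinate vectors. By the complementary minor identity,
$$\Psi^\circ-\Psi_n=\log\det\big(\mathsf J^T(\mathsf D^\circ)^{-1}\mathsf J\big)-\log\det\big(\mathsf J^T(\mathsf A^\circ+\mathsf D^\circ)^{-1}\mathsf J\big).$$
The cost forms for $\boldsymbol\mu$ and $\bar\mu$ are within a factor $N+1$ of each other. So each term on the right changes by at most $d\log(N+1)$ between them. Applying Lemma C.1 for both costs proves (C.9).

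Since $\mathcal C$ is concave and $\mathsf Q=0$ satisfies the power constraints strictly, Lagrange duality gives
$$2\Gamma_n=\inf_{\boldsymbol\lambda>0}\{F_n(\boldsymbol\lambda)+N\bar\lambda P\}.\tag{C.10}$$
Given $\boldsymbol\lambda$, put $\mu_i=\lambda_i+\bar\lambda/N$. Then $F_n(\boldsymbol\lambda)\ge F_n(\boldsymbol\mu)$ and $\mu_i\ge\bar\mu/(N+1)$. Also $n\bar\mu\le N\bar\lambda$, because $n\le N-1$. Substituting (C.9) and (C.8) in (C.10) proves the proposition. ∎

## Appendix D: Proof of Proposition 4

By the matrix Fejér–Riesz theorem, $s=\gamma^*\gamma$, where $\gamma$ is a matrix polynomial of degree at most $\bar m$ that is invertible on the closed unit disk. In particular, $\langle\log\det s\rangle=\log|\det\gamma(0)|^2$.

### A. Proof of (6)

We adapt to matrices a product construction used by Halász, Kós and Denisov for exponential sums; see the account in [17]. By Lachance, Saff and Varga [18], there is a polynomial $\chi$ of degree at most $q-1$ with
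$$|\chi|\le1\text{ on the disk},\qquad \chi(1)=0,\qquad|\chi(0)|=\cos^q\frac\pi{2q}.$$

Let $\mathcal R=\mathbb C[z]^{n_t}$ and $\mathcal N_0=\gamma\mathcal R$. The quotient $\mathcal R/\mathcal N_0$ has dimension $\deg\det\gamma\le d$. The eigenvalues of multiplication by $z$ on it are zeros of $\det\gamma$, so they lie outside the disk.

Suppose $\mathcal N_i\ne\mathcal R$. Choose a left eigenvector of multiplication by $z$ on $\mathcal R/\mathcal N_i$, with eigenvalue $\zeta$. As a functional on $\mathcal R$ it has the form $x\mapsto v^*x(\zeta)$, and we may take $\|v\|=1$. Put
$$\Theta_{i+1}(z)=\mathsf I-vv^*+\chi(z/\zeta)vv^*,\qquad \mathcal N_{i+1}=\{x:\Theta_{i+1}x\in\mathcal N_i\}.$$
Multiplication by $\Theta_{i+1}$ commutes with $z$ and embeds $\mathcal R/\mathcal N_{i+1}$ in the kernel of that functional on $\mathcal R/\mathcal N_i$. So the dimension drops, and the eigenvalues remain outside the disk.

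After at most $d$ steps, the product $\Theta=\Theta_1\Theta_2\cdots$ has all its columns in $\mathcal N_0$. Thus $\Theta=\gamma\Phi$ for a matrix polynomial $\Phi$. By Cramer's rule, $\deg\Phi\le d(q-1)+(n_t-1)\bar m\le k$. Moreover, $\|\Theta\|\le1$ on the circle and $|\det\Theta(0)|\ge|\chi(0)|^d$.

The variational formula for the Schur complement, applied to $\Phi\,\Phi(0)^{-1}$, gives
$$\frac{\det\mathsf T_{k+1}(s)}{\det\mathsf T_k(s)}\le\frac{\det\langle\Phi^*s\Phi\rangle}{|\det\Phi(0)|^2}\le\frac{|\det\gamma(0)|^2}{|\chi(0)|^{2d}}.$$
This is (6). ∎

### B. Proof of (7)

Scale $s$ so that $\gamma=\prod_{i=1}^d(1-a_iz)$ with $|a_i|<1$. Put $J=k+d$.

*Reduction to a kernel.* Let $\varphi_i$ be the orthonormal polynomials for the weight $s$, and let
$$\rho(z)=\frac{s(z)}J\sum_{i<k}|\varphi_i(z)|^2=\max_{\deg\xi<k}\frac{|\gamma(z)\xi(z)|^2}{J\|\gamma\xi\|_2^2}.$$
Since $\gamma\xi$ has at most $J$ coefficients, $\rho\le1$. Also $\langle1-\rho\rangle=d/J$.

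We use two classical facts [19]. First, the zeros of $\varphi_k$ lie in the open disk, so $\delta_k(s)=-\langle\log|\varphi_k|^2\rangle$. Second, $\varphi_0,\dots,\varphi_k$ are also orthonormal for the weight $|\varphi_k|^{-2}$. Hence $\langle\sum_{i<k}|\varphi_i/\varphi_k|^2\rangle=k\le J$. Jensen's inequality and $\langle\log s\rangle=0$ now give
$$\delta_k(s)\le-\langle\log\rho\rangle.\tag{D.1}$$

*A comparison function.* Let $q_0$ be the reversed monic orthogonal polynomial of degree $k-1$ for the weight $|1-z|^{2d}$. It has the form $\prod_{t=1}^{k-1}(1-b_tz)$ with $|b_t|<1$. The determinant formula [20]
$$\det\mathsf T_k(|1-z|^{2d})=\prod_{i=0}^{k-1}\frac{i!\,(i+2d)!}{(i+d)!^2}$$
gives
$$\|(1-z)^dq_0\|_2^2=\prod_{i=1}^d\left(1+\frac d{k-1+i}\right)\le e^{d^2/k}.$$
Define $q_1(z)=\prod_iq_0(a_iz)^{1/d}$, with $q_1(0)=1$, and put $\Omega=\gamma q_1$. Then
$$|\Omega(z)|=\prod_{i=1}^d|(1-a_iz)^dq_0(a_iz)|^{1/d}.$$
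Hölder's inequality gives $\|\Omega\|_2^2\le e^{d^2/k}$. Also $\langle\log|\Omega|\rangle=0$. So $w=|\Omega|^2/\|\Omega\|_2^2$ satisfies
$$\langle w-1-\log w\rangle\le d^2/k.\tag{D.2}$$

*Replacing $q_1$ by a polynomial.* We discretize a logarithmic potential into unit masses, a standard device in potential theory [21]. Applying the Poisson formula at each point $a_ib_t$ gives
$$\log|q_1(z)|=\int_0^{2\pi}\log|1-e^{j\theta}z|\,d\nu(\theta),\qquad|z|\le1,$$
where $\nu$ is smooth and increases strictly from $0$ to $k-1$. For $0<u<1$ let
$$\xi_u(z)=\prod_{i=0}^{k-2}\big(1-e^{j\nu^{-1}(i+u)}z\big).$$
Then $\int_0^1\log|\xi_u(z)|\,du=\log|q_1(z)|$. So for each $z$ on the circle, some $u$ satisfies $|\xi_u(z)|\ge|q_1(z)|$.

The counting function of the points $\nu^{-1}(i+u)$, minus $\nu$, vanishes at $0$ and $2\pi$ and takes values in an interval of length one. For $|z|=r<1$, the periodic function $\theta\mapsto\log|1-e^{j\theta}z|$ has total variation $2\log\frac{1+r}{1-r}$. Integration by parts therefore gives
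$$|\xi_u(z)|\le\frac{1+r}{1-r}\,|q_1(z)|,\qquad|z|=r.$$
Take $r=1-1/J$. Since $\deg(\gamma\xi_u)\le J-1$,
$$\|\gamma\xi_u\|_2\le r^{-(J-1)}\|(\gamma\xi_u)(r\,\cdot)\|_2\le2eJ\|\Omega\|_2.$$
It follows that
$$\rho\ge\frac{w}{4e^2J^3}\quad\text{on the circle}.\tag{D.3}$$

*Conclusion.* Where $\rho\ge1/2$ we have $-\log\rho\le2(1-\rho)$, so this set contributes at most $2d/J$ to (D.1). The remaining set has normalized measure at most $2d/J$. On it, (D.3) gives
$$-\log\rho\le\log(4e^2J^3)+1+(w-1-\log w).$$
The last term is nonnegative everywhere, so (D.2) bounds its integral over this set. Altogether,
$$\delta_k(s)\le\frac{d^2}k+\frac{2d}J\,(4+\log4+3\log J),$$
which implies (7). ∎

## Appendix E: Proof of Proposition 5

*Lower bound.* Take $h=1$, $P=S$ and $g=K(1-z)^m$, where $K=\binom{l+m-1}{m}$. The first $l$ Taylor coefficients of $1/g$ are positive and sum to one. By Lemma A.1, the secrecy delay exceeds $l$.

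Since $K\le(e(l+m)/m)^m$, we have $|g(e^{j\omega})|\le e^{-m}$ for $|\omega|\le m/(e^2(l+m))$. Using input spectral density $S$ on this band in (1) gives
$$C_s\ge\frac{m}{2\pi e^2(l+m)}\big(\min\{\log S,2m\}-\log2\big).$$
For large $m$ and $S\ge m$, this is at least $C$ for some $l=\Omega(m\min\{m,\log S\})$.

*Upper bound.* Theorem 2 gives $O(m^2)$, so it remains to prove $O(m\log S)$. Here $p=1$ and $d=m$. In Step 2 of Appendix C we have $\mathsf A\preceq\frac{S}{\mu P}\mathsf D$. By (C.2), each deleted dimension lowers $\Psi$ by at most $\log(1+S/(\mu P))$. Together with (C.5) and (C.7), this gives
$$F_n(\mu)\ge N(2C_s-\mu P)-m\log\left(1+\frac S{\mu P}\right)-3m.$$
Since $F_n\ge0$, we may replace the factor $N$ by $n$.

In Step 3 of Appendix C, use $\mu_i=\lambda_i+\bar\lambda/N+1/(NP)$. The hypothesis of (C.9) still holds. In addition, $\bar\mu P\ge1/N$ and $n\bar\mu P\le N\bar\lambda P+1$. Thus (C.10) gives
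$$2\Gamma_n\ge2nC_s-m\log(1+NS)-2m\log(N+1)-9m-1.$$
Take $n=\lceil c_0m\log S\rceil$, with $c_0$ sufficiently large in terms of $C$. Since $S\ge m$, we obtain $\Gamma_n\ge nC/2$. For large $m$, Proposition 2 then supplies a code of length $n+2m$ that meets Definition 1. ∎

## References

[1] N. Shlezinger, D. Zahavi, Y. Murin, and R. Dabora, "The secrecy capacity of Gaussian MIMO channels with finite memory – full version," arXiv:1701.02882, 2017.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] F. Oggier and B. Hassibi, "The secrecy capacity of the MIMO wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

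[6] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] W. Hirt and J. L. Massey, "Capacity of the discrete-time Gaussian channel with intersymbol interference," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[8] M. Kobayashi, M. Debbah, and S. Shamai, "Secured communication over frequency-selective fading channels: A practical Vandermonde precoding," arXiv:0906.3192, 2009.

[9] F. Renna, N. Laurenti, and H. V. Poor, "Physical-layer secrecy for OFDM transmissions over fading channels," *IEEE Trans. Inf. Forensics Security*, vol. 7, 2012.

[10] F. Rottenberg, P. De Doncker, F. Horlin, and J. Louveaux, "Secrecy capacity of FBMC-OQAM modulation over frequency selective channel," arXiv:2004.03328, 2020.

[11] A. Nouri, R. Asvadi, J. Chen, and P. O. Vontobel, "Constrained secrecy capacity of finite-input intersymbol interference wiretap channels," arXiv:2102.04941, 2021.

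[12] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," arXiv:1706.03866, 2017.

[13] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes I," *Acta Math.*, vol. 98, 1957.

[14] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," *Proc. Canadian Workshop Inf. Theory*, 2013.

[17] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[18] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

[19] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS, 2005.

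[20] A. Böttcher and H. Widom, "Two elementary derivations of the pure Fisher–Hartwig determinant," *Integral Equations Operator Theory*, vol. 53, 2005.

[21] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.
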